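# Sharp lower bounds for nonzero entries in solutions of ℓ₂-ℓₚ minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Xu, and Ye bounded the nonzero entries of local minimizers of $\|Ax-b\|_2^2+\lambda\|x\|_p^p$, $0<p<1$, from below in terms of the column norms of $A$. Ito and Kunisch obtained a larger constant for global minimizers. We replace the column norm by the distance $d_i$ from the $i$th column to the span of the other columns in the support, and we find the best constants $C$ in the inequality $|x_i^*|^{2-p}>C\lambda/d_i^2$. For local minimizers the best constant is $p(1-p)/2$. For global minimizers, the best constant valid in all dimensions is $(1-p)\theta^{(1+p)/2}$, where $\theta$ solves an explicit scalar equation. This constant lies strictly between $(1-p)/2$ and $(1-p)/\sqrt2$. A companion inequality strictly improves the Ito–Kunisch bound unless the column is orthogonal to all other columns in the support. As an application, we bound the number of nonzero entries in every local minimizer in terms of $\|b\|$, $\lambda$, $p$, and the singular values of $A$.

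**Key words.** sparse solution, ℓₚ regularization, lower bound theory, global optimality condition, best constant

**AMS subject classifications.** 90C26, 90C46, 62J07

## 1. Introduction

Given $A\in R^{m\times n}$ with columns $a_1,\dots,a_n$, a vector $b\in R^m$, and parameters $\lambda>0$ and $p\in(0,1)$, we study the problem

$$\min_{x\in R^n}\ f(x):=\|Ax-b\|_2^2+\lambda\|x\|_p^p,\qquad \|x\|_p^p=\sum_{i=1}^n|x_i|^p. \tag{1.1}$$

This model is used for variable selection because its solutions have no small nonzero entries. Chen, Xu, and Ye [3, Theorem 2.1] proved that each nonzero entry of a local minimizer $x^*$ satisfies

$$|x_i^*|^{2-p}\ge\frac{c_p\lambda}{\|a_i\|^2},\qquad c_p:=\frac{p(1-p)}2, \tag{1.2}$$

and that the columns in the support are linearly independent. Nikolova [10] had earlier derived thresholds of this kind for edge recovery, and Lu [7] treated general smooth data-fitting terms. For global minimizers, Ito and Kunisch [6] (see also [4, 8]) obtained

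$$|x_i^*|^{2-p}\ge\frac{(1-p)\lambda}{\|a_i\|^2}. \tag{1.3}$$

To our knowledge, these are the strongest published explicit bounds that do not involve $b$. The first order bounds in [3, 7] depend on an objective value and are complementary to them.

Both (1.2) and (1.3) are proved by varying a single coordinate, so they do not see correlations between columns. For a set $\Lambda$ and $i\in\Lambda$, define

$$d_i=\operatorname{dist}\big(a_i,\ \operatorname{span}\{a_j: j\in\Lambda,\ j\ne i\}\big)\le\|a_i\|. \tag{1.4}$$

When a minimizer is given, $\Lambda$ is its support. If $A_\Lambda$ has full column rank, then $d_i^{-2}$ is the corresponding diagonal entry of $(A_\Lambda^TA_\Lambda)^{-1}$. The ratio $\|a_i\|/d_i$ can be arbitrarily large.

For local minimizers, $\|a_i\|$ can be replaced by $d_i$ in (1.2), and the resulting bound is exact for every matrix and every linearly independent support (Theorem 2.1). This is a short step from the second order conditions in [3, 5].

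The global case is harder. For the ℓ₂-ℓ₀ problem, deleting variable $i$ and refitting the others raises the squared residual by $d_i^2|x_i^*|^2$, as is classical in subset regression [9]. Its global minimizers therefore satisfy $|x_i^*|^2\ge\lambda/d_i^2$. This suggests that (1.3) also holds with $d_i$ in place of $\|a_i\|$. We show that it does not, for any $p\in(0,1)$, and we find the correct constant.

Let $s=(1+p)/2$, and let $\theta$ be the unique solution in $(0,1)$ of

$$S(\theta):=\sum_{l=0}^\infty(l+2)\gamma_l\,\theta^{l+1}=1,\qquad \gamma_0=1,\quad \gamma_{l+1}=\frac{l+1-s}{l+1+s}\,\gamma_l. \tag{1.5}$$

Our main result is that each nonzero entry of a global minimizer satisfies

$$|x_i^*|^{2-p}>\frac{C_p\lambda}{d_i^2},\qquad C_p:=(1-p)\theta^{s}>\frac{1-p}2, \tag{1.6}$$

and that no larger constant is valid in all dimensions, even for nonsingular matrices with unit columns (Theorems 2.2 and 3.1). For example, $C_{1/2}\approx0.271$, whereas $c_{1/2}=0.125$. For global minimizers we also prove

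$$|x_i^*|^{2-p}\ge\frac{(1-p)\lambda}{(1-C_p)\|a_i\|^2+C_p\,d_i^2}, \tag{1.7}$$

which is strictly stronger than (1.3) whenever $d_i<\|a_i\|$.

The difficulty is that, as $x_i^*$ is moved to zero, the compensating coordinates may change sign. The penalty then no longer lies below its tangent. We average the optimality inequality over step lengths, with a measure under which every other coordinate makes a nonpositive contribution. Both this measure and the extremal examples are built from the Poisson kernel and the Green function of a half-line for the symmetric stable process of index $1+p$. These kernels are classical [1, 11]. We prove the identities that we need.

Section 2 establishes the lower bounds, and section 3 shows that $C_p$ is optimal. Section 4 derives sparsity bounds that require no knowledge of the support and improve a bound of Chen, Ge, Wang, and Ye [2].

**Notations.** We write $\|\cdot\|$ for the ℓ₂ norm, $\|x\|_0$ for the number of nonzero entries, $e_i$ for the $i$th unit vector, and $A_\Lambda$ for the submatrix with columns in $\Lambda$. For real $z$, we set $z_+^a=z^a$ if $z>0$ and $z_+^a=0$ otherwise, and $\langle z\rangle^a=\operatorname{sign}(z)|z|^a$. Note that $1/2<s<1$ and $p=2s-1$.

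## 2. Lower bounds for nonzero entries in local and global solutions

Let

$$\rho(t)=|1-t|^p-1+pt,\qquad \omega(t)=\rho(t)/t^2,\qquad\omega(0)=-c_p .$$

We use the following elementary properties.

- The function $\rho$ is concave on $(-\infty,1]$, and concave and increasing on $[1,\infty)$. Also $\rho(1)=-(1-p)$.
- On $(-1,1)$, the Taylor series of $\rho$ starts with $-c_pt^2$, and all later coefficients are negative.
- The function $\omega$ is continuous and tends to $0$ at $\pm\infty$. In particular, it is bounded.
- For $t\le0$ we have $\rho''(t)\ge\rho''(0)$, and hence $\omega(t)\ge\omega(0)$.

A local minimizer $x^*$ with support $\Lambda$ satisfies the first order condition

$$2a_j^T(Ax^*-b)+\lambda p\langle x_j^*\rangle^{p-1}=0,\qquad j\in\Lambda. \tag{2.1}$$

Whenever (2.1) holds, expanding the square gives, for every $h$ supported in $\Lambda$,

$$f(x^*-h)-f(x^*)=\|Ah\|^2+\lambda\sum_{j\in\Lambda}|x_j^*|^p\rho(h_j/x_j^*). \tag{2.2}$$

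Fix $i\in\Lambda$, and let sums over $j\neq i$ run over $\Lambda\setminus\{i\}$. Write the orthogonal projection of $a_i$ onto the span in (1.4) as $\sum_{j\ne i}\zeta_ja_j$. For $h=x_i^*(ye_i-t\sum_{j\ne i}\zeta_je_j)$, identity (2.2) becomes

$$\Phi(y,t):=\frac{f(x^*-h)-f(x^*)}{\lambda|x_i^*|^p}=Ey^2+\Gamma(y-t)^2+\rho(y)+\sum_{j\ne i}w_j\rho(\alpha_jt), \tag{2.3}$$

where

$$E=\frac{d_i^2|x_i^*|^{2-p}}\lambda,\quad \Gamma=\frac{(\|a_i\|^2-d_i^2)|x_i^*|^{2-p}}\lambda,\quad w_j=\Big|\frac{x_j^*}{x_i^*}\Big|^p,\quad \alpha_j=-\frac{\zeta_jx_i^*}{x_j^*}.$$

**Theorem 2.1 (the local bound).**

(1) *If $x^*$ is a local minimizer of (1.1) and $x_i^*\ne0$, then $d_i^2|x_i^*|^{2-p}>c_p\lambda$.*

(2) *Conversely, suppose that $A_\Lambda$ has full column rank, $i\in\Lambda$, and $\xi>0$ satisfies $d_i^2\xi^{2-p}>c_p\lambda$. Then, for some $b$, problem (1.1) has a local minimizer with support $\Lambda$ and $x_i^*=\xi$.*

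*Proof.* (1) For small $t>0$ we have $\rho(\pm\alpha_jt)\le0$ and $\rho(t)+\rho(-t)<-2c_pt^2$. Hence

$$0\le\Phi(t,t)+\Phi(-t,-t)<2(E-c_p)t^2 .$$

(2) Put $B=A_\Lambda$. By [5, Theorem 3.2], a vector $x^*$ with support $\Lambda$ is a local minimizer if and only if (2.1) holds and $B^TB-c_p\lambda\operatorname{diag}(|x_\Lambda^*|^{p-2})$ is positive definite.

Write $c_p\lambda\xi^{p-2}=(1-\varepsilon)d_i^2$ with $0<\varepsilon<1$. Since $\|Bv\|^2\ge d_i^2v_i^2$, we have

$$\|Bv\|^2-c_p\lambda\xi^{p-2}v_i^2\ge\varepsilon\|Bv\|^2 .$$

Thus the matrix above is positive definite if $x_i^*=\xi$ and the other entries in $\Lambda$ are positive and large enough. The choice $b=Bx^*_\Lambda+\frac{\lambda p}2B(B^TB)^{-1}(x^*_\Lambda)^{p-1}$, with the power taken componentwise, gives (2.1). □

Part (1) contains both (1.2) and the linear independence of the columns in the support. The use of the fourth order term to obtain strictness is from [5].

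The global bound needs three lemmas. The first locates the constant.

**Lemma 2.1.** *Equation (1.5) has a unique solution $\theta\in(0,1)$. It satisfies $2^{-1/s}<\theta<1/2$. Consequently,*

$$\frac{1-p}2<C_p<\frac{1-p}{\sqrt2}.$$

*Proof.* Since $0<\gamma_l\le1$, the function $S$ is continuous and increasing on $[0,1)$, with $S(0)=0$ and $S(1/2)>1$. So $\theta$ exists, is unique, and is less than $1/2$.

Let $\delta=(1-s)/s$ and $y=2^{-1/s}=2^{-1-\delta}$. Then

$$\gamma_1=\frac{\delta s}{1+s}\le\frac\delta2,\qquad \gamma_2=\frac{\delta s(2-s)}{(1+s)(2+s)}\le\frac\delta4,$$

where the last inequality is equivalent to $5s^2-5s+2\ge0$. The sequence $(l+2)\gamma_l$ decreases, because $l+1<s(2l+5)$. Hence $(l+2)\gamma_l\le\delta$ for $l\ge2$. Using $y<1/2$ and $5/8<\ln2$, we get

$$S(y)\le y\Big(2+\frac{3\delta}4+\frac\delta2\Big)=2y\Big(1+\frac{5\delta}8\Big)<2y\cdot2^\delta=1 .$$

Thus $y<\theta$. □

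Next we introduce the kernels. Put

$$c=\frac{\sin\pi s}\pi,\qquad \kappa=cp\int_0^\infty u^{-s}(1+u)^{p-1}du,\qquad g(z)=c\int_0^\infty\frac{|u+z|^p}{u^s(1+u)}\,du-|z-1|^p .$$

For $\xi<1<u$ and real $r$, let

$$P_\xi(u)=\frac{c\,(1-\xi)^s}{(u-1)^s(u-\xi)},\qquad G(r,\xi)=\int_1^\infty|u-r|^pP_\xi(u)\,du-|r-\xi|^p .$$

Euler's formula states that $\int_0^\infty u^{a-1}(1+u)^{-1}du=\pi/\sin\pi a$ for $0<a<1$. With the substitution $u=1+(1-\xi)u'$, we obtain

$$\int_1^\infty P_\xi(u)\,du=1,\qquad G(r,\xi)=(1-\xi)^p\,g\Big(\frac{1-r}{1-\xi}\Big). \tag{2.4}$$

Finally, for $r>0$ and real $\alpha$, let

$$K(r,\alpha)=r^p\rho(\alpha/r)=|r-\alpha|^p-r^p+p\alpha r^{p-1}.$$

Then $|K(r,\alpha)|\le\alpha^2r^{p-2}\sup|\omega|$.

**Lemma 2.2.**

(1) *For $z\ne0,1$,*

$$(z-1)g'(z)-pg(z)=-\kappa z_+^{s-1}. \tag{2.5}$$

*Moreover, $\sum_l\gamma_l<\infty$, and*

$$g(z)=\begin{cases}0,&z\le0,\\[2pt] \dfrac\kappa s\sum_{l\ge0}\gamma_lz^{l+s},&0\le z\le1,\\[6pt] \dfrac\kappa s\sum_{l\ge0}\gamma_lz^{s-1-l},&z>1.\end{cases} \tag{2.6}$$

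(2) *For every real $\alpha$,*

$$c\int_1^\infty(r-1)^{-s}K(r,\alpha)\,dr=\frac\kappa s\big[(1-\alpha)_+^s-1+s\alpha\big], \tag{2.7}$$

$$c\,\frac{1+s}{1-s}\int_1^\infty(r-1)^{1-s}K(r,\alpha)\,dr=-\frac\kappa s\big[(1-\alpha)_+^{s+1}-1+(s+1)\alpha\big]. \tag{2.8}$$

*Proof.* We first show that

$$cp\int_0^\infty u^{-s}\langle u+z\rangle^{p-1}du=\kappa z_+^{s-1},\qquad z\ne0. \tag{2.9}$$

The integral converges absolutely. By scaling, the integral of the absolute value is at most a constant times $|z|^{s-1}$, and it suffices to consider $z=\pm1$. For $z=1$, (2.9) is the definition of $\kappa$. For $z=-1$, the substitution $u\mapsto1/u$ gives

$$\int_1^\infty u^{-s}(u-1)^{p-1}du=\int_0^1u^{-s}(1-u)^{p-1}du,$$

so the positive and negative parts cancel.

(1) The integral in the definition of $g$ is continuous in $z$. For $z\ne0$ it is continuously differentiable under the integral sign, since the singularity $|u+z|^{p-1}$ is integrable and stays away from $u=0$. The function $|z-1|^p$ solves the homogeneous form of (2.5), and

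$$(z-1)p\langle u+z\rangle^{p-1}-p|u+z|^p=-p(1+u)\langle u+z\rangle^{p-1}.$$

So (2.5) follows from (2.9).

By the recursion for $\gamma_l$, the three expressions in (2.6) solve (2.5) on $(-\infty,0)$, $(0,1)$, and $(1,\infty)$, respectively. On each interval they therefore differ from $g$ by a multiple of $|z-1|^p$. Euler's formula gives $g(0)=0$. Together with dominated convergence, it also gives $g(z)=o(z^p)$ as $z\to\infty$. Hence all three multiples vanish. Letting $z\uparrow1$ and using monotone convergence, we obtain $\sum\gamma_l<\infty$ and the formula at $z=1$.

(2) We have $K(r,\alpha)=p\int_0^\alpha(r^{p-1}-\langle r-\zeta\rangle^{p-1})\,d\zeta$. By Fubini's theorem and (2.9), for $y>0$,

$$c\int_y^\infty(r-y)^{-s}K(r,\alpha)\,dr=\frac\kappa s\big[(y-\alpha)_+^s-y^s+s\alpha y^{s-1}\big].$$

Setting $y=1$ gives (2.7). Integrating over $y\in(1,\infty)$ gives (2.8). Here Fubini's theorem applies because $r^{1-s}K(r,\alpha)=O(r^{s-2})$, and there is no boundary term at infinity because $(y-\alpha)^{s+1}-y^{s+1}+(s+1)\alpha y^s=O(y^{s-1})$. □

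From now on, $\beta=1-\theta$.

**Lemma 2.3 (the averaging measure).** *There is a measure $\nu$, consisting of a unit mass at $1$ and a positive density on $(0,\beta)$, such that $J:=\int t^2d\nu(t)$ is finite and the following statements hold.*

(1) *$\int\rho(\alpha t)\,d\nu(t)\le0$ for every real $\alpha$, with equality for $\alpha\ge1/\beta$.*

(2) *$\int\rho(t)\,d\nu(t)=-C_pJ$.*

(3) *$C_pJ\le1$.*

*Proof.* Let $\varphi(y)=y-\sum_l\gamma_ly^{l+2}$ and $\tau=\varphi(\theta)$. Equation (1.5) says that $\varphi'(\theta)=0$. It also gives $\sum_l\gamma_l\theta^{l+1}\le1/2$, so $\tau>0$. Define

$$V(z)=g(z)-\frac\kappa s\big(z_+^s-\tau z_+^{s+1}\big).$$

By (2.6), $V(z)=0$ for $z\le0$, and $V(z)=O(z^{s+1})$ as $z\downarrow0$. For $z>1$ we have $V(z)=\frac\kappa sz^{s+1}(\tau-\varphi(1/z))$. Hence

$$V(D)=V'(D)=0,\qquad D:=1/\theta. \tag{2.10}$$

For $r>1$, let

$$W(r)=-P_\beta(r)+c\,\theta^{s-1}(r-1)^{-s}+c\,\tau\theta^{s-2}\,\frac{1+s}{1-s}\,(r-1)^{1-s}.$$

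The first two terms add up to $c\theta^{s-1}(r-1)^{1-s}/(r-\beta)$. Thus $W>0$ and $\int_1^\infty r^{p-2}W(r)\,dr<\infty$. Define $\nu$ by

$$\int\phi\,d\nu=\phi(1)+\beta^{-p}\int_1^\infty\phi(\beta/r)\,r^pW(r)\,dr .$$

This measure has the stated form, $J$ is finite, and

$$\int\rho(\alpha t)\,d\nu(t)=-\beta^{-p}U(\alpha\beta),\qquad U(\alpha):=-K(\beta,\alpha)-\int_1^\infty K(r,\alpha)W(r)\,dr. \tag{2.11}$$

By (2.7) and (2.8), $U(\alpha)$ differs by an affine function of $\alpha$ from

$$G(\alpha,\beta)-\frac\kappa s\theta^{s-1}(1-\alpha)_+^s+\frac\kappa s\tau\theta^{s-2}(1-\alpha)_+^{s+1}.$$

By (2.4), this expression equals $\theta^pV((1-\alpha)/\theta)$, which is $O(\alpha^2)$ near $0$ by (2.10). The bound on $K$ shows that $U(\alpha)=O(\alpha^2)$ as well. The affine function therefore vanishes, and

$$U(\alpha)=\theta^p\,V\Big(\frac{1-\alpha}\theta\Big). \tag{2.12}$$

(1) By (2.12), $U=0$ on $[1,\infty)$, and both $U$ and $U'$ vanish at $0$ and at $1$. The function $-K(r,\cdot)$ is convex on each side of $r$. So (2.11) shows that $U$ is convex on $(-\infty,\beta]$ and on $[\beta,1]$. Comparing $U$ with its tangents at $0$ and at $1$, we get $U\ge0$ everywhere. This proves (1).

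(2) For $z>0$, $z\ne1$, equation (2.5) gives

$$(z-1)V'(z)-pV(z)=\frac\kappa sz^s\big[\tau(2-s)z-\tau(1+s)-(1-s)\big].$$

The left side vanishes at $D$. Hence the right side equals $\kappa_1z^s(z-D)$, where $\kappa_1=\kappa\tau(2-s)/s$.

Since $V(z)+|z-1|^p$ is continuously differentiable near $1$, letting $z\to1$ gives $pV(1)=\kappa_1(D-1)$. Differentiating at $z=D$ gives $(D-1)V''(D)=\kappa_1D^s$. As $D-1=\beta/\theta$, (2.12) yields

$$U(\beta)=\frac{\theta^s}p\,\beta^2U''(0).$$

Now divide the first identity in (2.11) by $\alpha^2$ and let $\alpha\to0$. Dominated convergence gives $p(1-p)J=\beta^{2-p}U''(0)$. Therefore

$$-\int\rho\,d\nu=\beta^{-p}U(\beta)=(1-p)\theta^sJ=C_pJ .$$

(3) By (2.11), the function $Y(\alpha)=U(\alpha)+|\alpha-\beta|^p$ is convex on $[0,1]$. Its endpoint values are $\beta^p$ and $\theta^p$, and $\theta<\beta$ by Lemma 2.1. Hence $U(\beta)=Y(\beta)\le\beta^p$, which is (3). □

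**Theorem 2.2 (the global bound).** *Let $x^*$ be a global minimizer of (1.1), and suppose that $x_i^*\ne0$. Then*

$$|x_i^*|>\left(\frac{C_p\lambda}{d_i^2}\right)^{\frac1{2-p}}\qquad\text{and}\qquad |x_i^*|\ge\left(\frac{(1-p)\lambda}{(1-C_p)\|a_i\|^2+C_pd_i^2}\right)^{\frac1{2-p}}.$$

*Proof.* The function $\Phi$ in (2.3) is nonnegative on $R^2$. Near $0$, the function $t\mapsto\Phi(t,t)$ is analytic and its coefficient of $t^4$ is nonzero. It is therefore positive on some interval $(0,\varepsilon)$. By parts (1) and (2) of Lemma 2.3,

$$0<\int\Phi(t,t)\,d\nu(t)\le(E-C_p)J .$$

Thus $E>C_p$, which is the first bound.

For the second, put $y(1)=1$ and $y(t)=0$ for $t\ne1$. By part (1) of Lemma 2.3,

$$\begin{aligned}0\le\int\Phi\big(y(t),t/J\big)\,d\nu(t)&\le E+\Gamma\Big[\Big(1-\frac1J\Big)^2+\frac{J-1}{J^2}\Big]+\rho(1)\\ &=E+\Gamma\Big(1-\frac1J\Big)-(1-p).\end{aligned}$$

Part (3) gives $1/J\ge C_p$. Hence $E+(1-C_p)\Gamma\ge1-p$, which is the second bound. □

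**Remark 2.1.** Suppose that $A$ has unit columns and that distinct indices $i,j$ lie in the support of a global minimizer. Then $d_i^2\le1-(a_i^Ta_j)^2$, and so

$$|x_i^*|^{2-p}>\frac{(1-p)\lambda}{2\,(1-(a_i^Ta_j)^2)}.$$

The right side tends to infinity as the two columns become parallel, while the right sides of (1.2) and (1.3) stay fixed.

## 3. Optimality of the global bound

We first construct a continuum of coordinates for which the averaging argument loses nothing. We then approximate it by instances of (1.1).

**Lemma 3.1.** *There is a positive function $\mu$ on $(1,\infty)$, with $\int_1^\infty u^2\mu(u)\,du<\infty$, such that*

$$C_pt^2+\rho(t)+\int_1^\infty\rho(ut/\beta)\,\mu(u)\,du\ge0\qquad\text{for all }t\in R. \tag{3.1}$$

*Proof.* Consider the linear functional

$$\mathcal L\phi=k_0\phi(0)+k_1\phi'(0)+k_2\phi''(0)-\phi(\beta),$$

which always acts on the variable $\xi$. Put

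$$\psi(y)=\mathcal L\big[(1-\xi)^{s+y}\big],\qquad H(r)=\mathcal L\big[G(r,\xi)\big]\quad(r>0),\qquad \mu(u)=\mathcal L\big[P_\xi(u)\big].$$

*Step 1: choice of the coefficients.* The function $\psi(y)+\theta^{s+y}$ is a polynomial of degree at most two, in which $y^2$ has coefficient $k_2$. For each $k_2$, choose $k_0,k_1$ so that $\psi(0)=\psi(1)=0$. Then

$$\psi(y)=\theta^s(1-\beta y)+k_2\,y(y-1)-\theta^{s+y}.$$

By (2.4) and (2.6), $H(r)=0$ for $r\ge1$, and

$$H(r)=\frac\kappa s\sum_{l\ge0}\gamma_l\,\psi(-1-l)\,(1-r)^{l+s},\qquad\beta\le r\le1. \tag{3.2}$$

Termwise differentiation at $\xi=0$ is allowed because $1-r\le\theta<1$. The series converges absolutely because $\sum\gamma_l<\infty$. Thus $H(\beta)$ is an affine function of $k_2$ with positive slope. We fix $k_2$ by requiring $H(\beta)=0$.

*Step 2: the sign of $H$.* Since $\psi'''>0$, the divided difference $\psi[0,1,y]=\psi(y)/(y(y-1))$ is strictly increasing for $y<0$. Hence $\psi(-1-l)/((l+1)(l+2))$ is strictly decreasing in $l$. As $H(\beta)=0$, there is $l_0\ge0$ such that $\psi(-1-l)>0$ for $l\le l_0$ and $\psi(-1-l)\le0$ for $l>l_0$. In particular, $\psi(-1)>0$. Comparing terms in (3.2), we obtain

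$$H(r)\ge\Big(\frac{1-r}\theta\Big)^{l_0+s}H(\beta)=0,\qquad\beta\le r\le1. \tag{3.3}$$

*Step 3: the sign of $\mu$.* We have $\mu(u)=c(u-1)^{-s}R(u)$, where

$$R(u)=\mathcal L\Big[\frac{(1-\xi)^s}{u-\xi}\Big]=\frac{r_1}u+\frac{r_2}{u^2}+\frac{r_3}{u^3}-\frac{\theta^s}{u-\beta}$$

for some constants $r_1,r_2,r_3$. For large $u$, the geometric series gives

$$R(u)=\sum_{l\ge0}(-1)^l\psi(l)(u-1)^{-l-1}=O(u^{-3}).$$

So $u^2\mu(u)$ is integrable, and $u^3(u-\beta)R(u)$ is a polynomial of degree at most one. Its value at $\beta$ is $-\beta^3\theta^s<0$, and its value at $1$ is $\theta\psi(-1)>0$. It is therefore positive on $[1,\infty)$, and $\mu>0$.

*Step 4: a formula for $H$.* For $\xi$ near $0$, the first two $\xi$-derivatives of $P_\xi(u)$ are bounded by a constant times $(u-1)^{-s}u^{-1}$. Hence $\mathcal L$ commutes with the integrals of $P_\xi$ and $|u-r|^pP_\xi$. Moreover,

$$uP_\xi(u)=\xi P_\xi(u)+c(1-\xi)^s(u-1)^{-s},$$

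and $\mathcal L$ annihilates the last term because $\psi(0)=0$. By (2.4),

$$\int_1^\infty\mu(u)\,du=\mathcal L[1]=k_0-1,\qquad\int_1^\infty u\,\mu(u)\,du=\mathcal L[\xi]=k_1-\beta .$$

Applying $\mathcal L$ to the definition of $G$ and using these two moments, we find

$$\begin{aligned}H(r)&=\int_1^\infty|u-r|^p\mu(u)\,du+|r-\beta|^p-k_0r^p+k_1pr^{p-1}+k_2p(1-p)r^{p-2}\\ &=k_2p(1-p)r^{p-2}+K(r,\beta)+\int_1^\infty K(r,u)\mu(u)\,du .\end{aligned}$$

*Step 5: conclusion.* Let $E_0=k_2p(1-p)/\beta^2$ and

$$F(t)=E_0t^2+\rho(t)+\int_1^\infty\rho(ut/\beta)\mu(u)\,du .$$

Step 4 says that $F(\beta/r)=r^{-p}H(r)$ for $r>0$. Thus $F=0$ on $(0,\beta]\cup\{1\}$, and $F\ge0$ on $[\beta,1]$ by (3.3).

We integrate $F$ against $\nu$. Fubini's theorem applies because $\omega$ is bounded and both measures have finite second moments. Lemma 2.3, including the equality case of part (1), gives

$$0=\int F\,d\nu=(E_0-C_p)J .$$

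Hence $E_0=C_p$, and $F$ is the left side of (3.1).

On $[1,\infty)$ every term of $F$ is increasing, so $F\ge F(1)=0$ there. For $t<0$, the inequality $\omega\ge\omega(0)$ on $(-\infty,0]$ gives $F(t)/t^2\ge\lim_{t'\downarrow0}F(t')/t'^2=0$. □

**Theorem 3.1 (optimality of $C_p$).** *Let $p\in(0,1)$, $\lambda>0$, and $C>C_p$. There exist an integer $n$, a nonsingular matrix $A\in R^{n\times n}$ with unit columns, and $b\in R^n$ such that (1.1) has a unique global minimizer $x^*$, all entries of $x^*$ are positive, and*

$$d_1^2\,|x_1^*|^{2-p}\le C\lambda .$$

*Proof.* Write $C=C_p+3\varepsilon$. Dividing (3.1) by $t^2$ gives

$$C_p+\omega(t)+\int_1^\infty\omega(ut/\beta)\,(u/\beta)^2\mu(u)\,du\ge0,$$

and this extends to $t=0$ by continuity. Since $\omega$ is continuous and vanishes at infinity, the map $\alpha\mapsto\omega(\alpha\,\cdot)$ is bounded and continuous on $(0,\infty)$ in the supremum norm. The measure $(u/\beta)^2\mu(u)\,du$ is finite. So the integral can be approximated by a finite sum with positive weights, uniformly in $t$. We obtain positive numbers $w_j,\alpha_j$, $1\le j\le N$, with $w_1=\alpha_1=1$ and

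$$C_p+\varepsilon+\sum_{j=1}^Nw_j\alpha_j^2\,\omega(\alpha_jt)\ge0\qquad\text{for all }t .$$

Let $n=N+1$. For $j\le N$, put $x_j^*=w_j^{1/p}$ and $v_j=\alpha_jx_j^*$. Let $\bar v=(v_1,\dots,v_N)^T$ and $v_n=\|\bar v\|$. Choose $x_n^*>0$ so large that $(x_n^*)^{p-2}v_n^2\sup|\omega|\le\varepsilon$. With the convention $\omega(\pm\infty)=0$, we have

$$C+\sum_{j=1}^n(x_j^*)^{p-2}v_j^2\,\omega(tv_j/x_j^*)\ge\varepsilon\qquad\text{for all }t\in[-\infty,\infty]. \tag{3.4}$$

The matrix $Q=[\,I_N,\ -\bar v/\|\bar v\|\,]$ has unit columns, and its null space is spanned by $v$. Let $\mathbf 1$ be the vector of ones. For $M>0$, define

$$A=\sqrt\lambda\begin{pmatrix}\sqrt M\,Q\\ \sqrt C\,\mathbf 1^T/(\mathbf 1^Tv)\end{pmatrix},\qquad b=Ax^*+\frac{\lambda p}2A^{-T}(x^*)^{p-1}.$$

The matrix $A$ is nonsingular, its columns have equal norms, and $x^*$ satisfies (2.1). Since $v_1=x_1^*=1$,

$$d_1^2|x_1^*|^{2-p}\le\|Av\|^2=C\lambda .$$

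We claim that $x^*$ is the unique global minimizer when $M$ is large. Every $h\ne0$ can be written as $h=tu$ with $t\ne0$, $\|u\|=\|v\|$, and $u^Tv\ge0$. By (2.2),

$$\frac{f(x^*-tu)-f(x^*)}{\lambda t^2}=M\|Qu\|^2+C\Big(\frac{\mathbf 1^Tu}{\mathbf 1^Tv}\Big)^2+\sum_{j=1}^n(x_j^*)^{p-2}u_j^2\,\omega(tu_j/x_j^*).$$

Suppose that the right side is nonpositive along a sequence $(M,t,u)$ with $M\to\infty$. The last sum is bounded, so $Qu\to0$ and hence $u\to v$. Along a subsequence, $t$ converges in $[-\infty,\infty]$. We drop the term $M\|Qu\|^2$ and pass to the limit, which is possible because every $v_j$ is positive. The result contradicts (3.4), and the claim follows.

Finally, for $\eta>0$, replacing $(A,b,x)$ by $(\eta^{p/2-1}A,\ \eta^{p/2}b,\ \eta x)$ multiplies the objective by $\eta^p$ and leaves $d_1^2|x_1^*|^{2-p}$ unchanged. A suitable $\eta$ normalizes all columns. □

**Remark 3.1.** Since $C_p<(1-p)/\sqrt2$, Theorem 3.1 shows that (1.3) becomes false, for every $p\in(0,1)$, if $\|a_i\|$ is replaced by $d_i$.

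## 4. Sparsity bounds derived from the lower bounds

The distances $d_i$ depend on the support, but their product can be bounded in advance. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $A$. For $1\le k\le\operatorname{rank}A$, put

$$\Delta_k=\max_{|\Lambda|=k}\det(A_\Lambda^TA_\Lambda)^{1/k}.$$

Hadamard's inequality and eigenvalue interlacing give

$$\Delta_k\le\min\Big\{\max_i\|a_i\|^2,\ (\sigma_1\cdots\sigma_k)^{2/k}\Big\}. \tag{4.1}$$

Let $q=p/(2-p)$, and define

$$\chi_p=\frac{(2-p)^2}{4(1-p)}\quad\text{for }p\le\tfrac23,\qquad\chi_p=2p\quad\text{for }p>\tfrac23 .$$

In both cases $\chi_p>1$.

**Theorem 4.1.** *Let $x^*$ be a local minimizer of (1.1) with $k=\|x^*\|_0\ge1$. Then*

$$k<\frac{\|b\|^2}{2p\,\lambda^{1+q}}\Big(\frac{\Delta_k}{c_p}\Big)^q. \tag{4.2}$$

*If $x^*$ is a global minimizer, then*

$$k<\frac{\|b\|^2}{\chi_p\,\lambda^{1+q}}\Big(\frac{\Delta_k}{C_p}\Big)^q. \tag{4.3}$$

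*Proof.* Let $\Lambda$ be the support of $x^*$. The determinant of $A_\Lambda^TA_\Lambda$ is the product of the squared distances from each column to the span of the preceding ones. Hence $\prod_{i\in\Lambda}d_i^2\le\Delta_k^k$.

Put $Z=\lambda\|x^*\|_p^p$. Let $C=c_p$ in the local case and $C=C_p$ in the global case. Theorems 2.1 and 2.2 and the arithmetic-geometric mean inequality give

$$Z>\lambda\sum_{i\in\Lambda}\Big(\frac{C\lambda}{d_i^2}\Big)^q\ge k\,\lambda^{1+q}\Big(\frac C{\Delta_k}\Big)^q. \tag{4.4}$$

Let $X=\|Ax^*\|^2>0$. Multiplying (2.1) by $x_j^*$ and summing gives $b^TAx^*=X+pZ/2$. By the Cauchy–Schwarz inequality,

$$\|b\|^2\ge\frac{(X+pZ/2)^2}X\ge2pZ. \tag{4.5}$$

With (4.4), this proves (4.2), and also (4.3) for $p>2/3$.

For a global minimizer, (2.2) with $h=x^*$ gives $X\ge(1-p)Z$. The middle expression in (4.5) increases with $X$ for $X\ge pZ/2$. If $p\le2/3$, then $1-p\ge p/2$, and so $\|b\|^2\ge\chi_pZ$. This completes the proof of (4.3). □

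**Remark 4.1.** The bound for global minimizers in [2, Theorem 1] reads

$$k<\frac{\|b\|^2}{\lambda^{1+q}}\Big(\frac{\max_i\|a_i\|^2}{c_p}\Big)^q .$$

It is obtained by summing lower bounds over the support, and (4.4) follows that idea. Inequality (4.3) is always stronger, since $\chi_p>1$, $C_p>c_p$, and (4.1) holds. Inequality (4.2) applies to every local minimizer, without the level set restrictions in [3, Theorem 2.2] and [2, Theorem 2].

When the singular values decay, the order in $\lambda$ improves as well.

**Corollary 4.1.** *Let $M,a>0$ and $T=M^{2q}\|b\|^2\lambda^{-1-q}$. Let $x^*\ne0$ be a local minimizer of (1.1).*

(1) *If $\sigma_j\le Mj^{-a}$ for all $j$, then*

$$\|x^*\|_0<\Big(\frac{e^{2aq}\,T}{2p\,c_p^q}\Big)^{\frac1{1+2aq}}.$$

*Over this class of matrices, the exponent of $T$ cannot be reduced, even for global minimizers.*

(2) *If $\sigma_j\le Me^{-aj}$ for all $j$, then*

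$$\|x^*\|_0<\frac1{aq}\ln\frac T{2p\,c_p^q}.$$

*Proof.* Let $k=\|x^*\|_0$. In case (1), (4.1) and $k!\ge(k/e)^k$ give $\Delta_k\le M^2(e/k)^{2a}$. In case (2), (4.1) gives $\Delta_k\le M^2e^{-ak}$. Both bounds now follow from (4.2).

For the optimality of the exponent, fix any $k$. Take $A=\operatorname{diag}(\sigma_1,\dots,\sigma_k)$ with $\sigma_j=Mj^{-a}$, and take $b_j^2=2\lambda^{1+q}\sigma_j^{-2q}$. The problem separates into scalar problems. In the $j$th one, the point $b_j/\sigma_j$ has value $\lambda|b_j/\sigma_j|^p$, which is less than the value $b_j^2$ at zero. So every global minimizer has $k$ nonzero entries, while $T=2\sum_{j\le k}j^{2aq}\le2k^{1+2aq}$. □

## 5. Final remarks

We have determined the best constants in the bound $|x_i^*|^{2-p}>C\lambda/d_i^2$ for problem (1.1). They are $c_p$ for local minimizers and, uniformly over all dimensions, $C_p$ for global minimizers.

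The proofs of Theorem 2.1(1) and Theorem 2.2 use (2.2) only as an upper bound for $f(x^*-h)-f(x^*)$. These lower bounds therefore remain valid when the least-squares term is replaced by any differentiable function $\ell$ satisfying $\ell(x+h)\le\ell(x)+\nabla\ell(x)^Th+\|Ah\|^2$ for all $x$ and $h$.

Two finer questions remain open. Theorem 3.1 places no limit on the dimension, so it does not identify the best global constant for a fixed support size. Also, (1.7) is not claimed to be optimal for a prescribed ratio $d_i/\|a_i\|<1$.
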